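\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\CD}{C_{\mathrm{D}}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\lP}{\lambda_{\mathrm{P}}}
\newcommand{\lQ}{\lambda_{\mathrm{Q}}}
\newcommand{\Xmax}{\mathrm{X}_{\max}}
\newcommand{\Qmax}{\mathrm{Q}_{\max}}

\title{A Short Proof of the Oracle Bound for\\ Noisy Inductive Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

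\begin{document}
\maketitle

\begin{abstract}
In inductive matrix completion, a matrix is estimated from noisy samples of its entries with the help of known row and column features. Soni, Chevalier and Jain gave an oracle bound for the sparsity-penalized maximum likelihood estimator in this model, under general noise. We give a short, self-contained proof. It averages one fractional power of the likelihood ratio over the sampling pattern and the noise together, and needs no tail bound, conditioning on good events, or coding argument. It also lowers the leading constant from $3$ to $3/2$. The original statement needs a small correction in one degenerate case, where the oracle takes both factors to be zero. We supply the correction and show by example that the statement is false without one.
\end{abstract}

\section{Introduction}

Matrix completion asks for an estimate of a matrix $\bX^*\in\mathbb{R}^{n_1\times n_2}$ from noisy measurements of some of its entries. This is possible only if the matrix has some structure. When features of the rows and columns are available, as for users and items in a recommendation system, a natural choice is the \emph{inductive matrix completion} model \cite{JD,XJZ},
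\begin{equation}\label{eq:model}
\bX^*=\bA\bP^*\bQ^*\bB .
\end{equation}
Here the feature matrices $\bA\in\mathbb{R}^{n_1\times r_1}$ and $\bB\in\mathbb{R}^{r_2\times n_2}$ are known, while the factors $\bP^*\in\mathbb{R}^{r_1\times r}$ and $\bQ^*\in\mathbb{R}^{r\times r_2}$ are unknown and possibly sparse.

The main theorem of Soni, Chevalier and Jain \cite{SCJ} bounds the error of $\ell_0$-penalized maximum likelihood in this model by the best available tradeoff between approximation error and sparsity. Our purpose is to prove that bound briefly and from first principles.

\subsection{Related Works}

The proof in \cite{SCJ} encodes the factors as binary strings, appeals to the Kraft--McMillan inequality, and then applies a lemma of Soni, Jain, Haupt and Gonella \cite{SJHG}. Most of the work lies in that lemma. Its proof calls a sampling pattern good if two sampled divergences are controlled by their means for all candidates at once. It shows that good patterns are likely, using the Craig--Bernstein inequality and a union bound for each divergence. It then proves a risk bound conditionally on a good pattern, and treats the other patterns separately. The same argument is carried out for tensors in \cite{JGH}, and versions of the lemma underlie later bounds \cite{ZN,CBWW}. We know of no shorter earlier proof.

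Our tools come from the theory of penalized likelihood with complete data, which goes back to Barron and Cover \cite{BC}. Step~2 of our proof bounds the term selected by the estimator by a sum over all candidates and applies Jensen's inequality; this is the argument of Li and Barron \cite{Li}. Matching the power of the likelihood ratio to the strength of the penalty is taken from Zhang \cite[Corollary~3.1 and Theorem~4.1]{Zhang}. Keeping the logarithm of the Kraft sum in the bound, without requiring that sum to be at most one, follows Brinda and Klusowski \cite[Theorem~II.1]{BK}. Step~1 uses the Bernoulli moment estimate familiar from Chernoff bounds, and Step~3 uses Euler's product for counting multisets. We prove everything that we use from these sources.

\subsection{Specific Contributions}

Our main observation is that the concentration stage of \cite{SJHG} can be dropped. The penalties in \cite{SCJ} contain the factor $T=2(1+2\CD/3)$, where $\CD$ bounds the entrywise Kullback--Leibler divergences. If the likelihood ratio is raised to the power $1/T$, its mean over both the sampling pattern and the noise already decays exponentially in the loss on the \emph{whole} matrix. The oracle bound follows at once, with a better constant.

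We also replace the code of \cite{SCJ} by a direct summation. This repairs a gap: that code assigns length zero to the pair $\bP=0$, $\bQ=0$, so its Kraft sum exceeds one as soon as there is a second candidate. Proposition~\ref{prop:zero} shows that at this pair the statement itself can fail. The proposition plays no part in the proof of the theorem.

\subsection{Preliminaries}

Logarithms are natural unless a base is shown. For densities or mass functions $p$ and $q$, the Kullback--Leibler divergence and the Hellinger affinity are
\[
\D(p\|q)=\E_p\log\frac{p(Y)}{q(Y)},\qquad
\A(p,q)=\A(q,p)=\E_p\sqrt{\frac{q(Y)}{p(Y)}} .
\]
Jensen's inequality, applied to the square root and to the logarithm, gives
\begin{equation}\label{eq:AD}
0\le -2\log\A(p,q)\le \D(p\|q).
\end{equation}
For a family $\{p_x\}$ indexed by real numbers, $\D(p_{\bX^*}\|p_{\bX})$ is the sum of the entrywise divergences and $\A(p_{\bX},p_{\bX^*})$ is the product of the entrywise affinities. We write $\|\cdot\|_0$ for the number of nonzero entries and $\|\cdot\|_{\max}$ for the largest absolute entry. Throughout, $n=\max(n_1,n_2)$.

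\section{Problem Statement and Recovery Result}\label{sec:problem}

The setting is that of \cite{SCJ}. The matrix $\bX^*$ satisfies \eqref{eq:model}, with $\|\bX^*\|_{\max}\le\Xmax/2$, $\|\bP^*\|_{\max}\le1$ and $\|\bQ^*\|_{\max}\le\Qmax$. Fix an integer $4\le m\le n_1n_2$, so that $n\ge2$. Each location belongs to the sample set $\cS$ independently with probability $\gamma=m/(n_1n_2)$. Given $\cS$, we observe independent variables $Y_{ij}\sim p_{X^*_{ij}}$ for $(i,j)\in\cS$. The likelihood of a matrix $\bX$ is thus $p_{\bX_\cS}(\bY_\cS)=\prod_{(i,j)\in\cS}p_{X_{ij}}(Y_{ij})$.

Fix $\beta\ge1$ and let $L=2^{\lceil\beta\log_2n\rceil}$, so that $n^\beta\le L\le2n^\beta$. Call a pair $(\bP,\bQ)\in\mathbb{R}^{r_1\times r}\times\mathbb{R}^{r\times r_2}$ \emph{admissible} if
\begin{itemize}
\item each entry of $\bP$ is zero or one of $L$ equally spaced levels from $-1$ to $1$;
\item each entry of $\bQ$ is zero or one of $L$ equally spaced levels from $-\Qmax$ to $\Qmax$;
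\item $\|\bA\bP\bQ\bB\|_{\max}\le\Xmax$.
\end{itemize}
Let $\cX$ be the finite set of matrices $\bA\bP\bQ\bB$ that arise from admissible pairs. Given $\lP,\lQ>0$, let $\pen(\bX)$ be the least value of $\lP\|\bP\|_0+\lQ\|\bQ\|_0$ over the admissible pairs that represent $\bX$. The estimator and its per-entry risk are
\begin{equation}\label{eq:est}
\widehat\bX\in\arg\min_{\bX\in\cX}\bigl\{-\log p_{\bX_\cS}(\bY_\cS)+\pen(\bX)\bigr\},
\qquad
\cR=\frac{\E\bigl[-2\log\A(p_{\widehat\bX},p_{\bX^*})\bigr]}{n_1n_2}.
\end{equation}
Ties are broken by any measurable rule, and $\E$ averages over both $\cS$ and $\bY_\cS$.

\begin{theorem}\label{thm:main}
Let $\CD$ be a constant with $\CD\ge\max_{\bX\in\cX}\max_{i,j}\D(p_{X^*_{ij}}\|p_{X_{ij}})$. Put $T=2(1+2\CD/3)$, and suppose that
\begin{equation}\label{eq:lambda}
\lP\ge T(4\log r_1+\beta\log n),\qquad \lQ\ge T(4\log r_2+\beta\log n).
\end{equation}
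Then
\begin{equation}\label{eq:new}
\cR\le\frac32\min_{\bX\in\cX}\left\{\frac{\D(p_{\bX^*}\|p_{\bX})}{n_1n_2}+\frac{\pen(\bX)}{m}\right\}+\frac{8T}{m(r_1r_2)^2}.
\end{equation}
Moreover, for every admissible pair $(\bP,\bQ)\ne(0,0)$, with $\bX=\bA\bP\bQ\bB$,
\begin{equation}\label{eq:old}
\cR\le\frac{8\CD\log m}{m}
+3\left\{\frac{\D(p_{\bX^*}\|p_{\bX})}{n_1n_2}
+\left(\lP+\lQ+\frac{4\CD(\beta+4)\log n}{3}\right)\frac{\|\bP\|_0+\|\bQ\|_0}{m}\right\}.
\end{equation}
For the pair $(0,0)$, inequality \eqref{eq:old} holds if $\CD\log m\ge4/(r_1r_2)^2$, and it always holds after adding $16/(m(r_1r_2)^2)$ to the right side.
\end{theorem}

The theorem of \cite{SCJ} is inequality \eqref{eq:old}, minimized over admissible pairs. We therefore recover it with the same estimator, hypotheses and constants, unless the zero pair is the only minimizer and also $\CD\log m<4/(r_1r_2)^2$. That remaining case cannot be included in general.

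\begin{proposition}\label{prop:zero}
There are instances that satisfy the hypotheses of Theorem~\ref{thm:main} and in which \eqref{eq:old} is false for $(\bP,\bQ)=(0,0)$.
\end{proposition}

Theorem~\ref{thm:main} needs no relation among $r,r_1,r_2,n_1,n_2$, and its proof shows that the term containing $\beta+4$ can be deleted from \eqref{eq:old}.

The proof also yields the general lemma of \cite{SJHG}. Steps~1 and~2 below apply to any countable class and any penalty for which the estimator exists. If $\pen=\xi\ell$, where $\sum_\bX2^{-\ell(\bX)}\le1$ and $\xi\ge T\log2$, then the sum $Z$ in Step~2 is at most one. This gives \eqref{eq:new} without its last term, which implies that lemma.

\subsection{Implications for Gaussian Noise}

For Gaussian noise the loss is a multiple of the squared error, and \eqref{eq:new} gives an explicit form of the Gaussian bound in \cite{SCJ}. The value of $\beta$ chosen there satisfies the condition below.

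\begin{corollary}\label{cor:gauss}
Let $p_x$ be the $N(x,\sigma^2)$ density, and let $r_1,r_2\le n$. Take $\CD=2\Xmax^2/\sigma^2$, take equality in \eqref{eq:lambda}, and suppose that
\[
n^\beta\ge4\sqrt m\,rr_1r_2\|\bA\|_{\max}\|\bB\|_{\max}\Qmax/\Xmax .
\]
Then
\[
\frac{\E\|\widehat\bX-\bX^*\|_F^2}{n_1n_2}\le\frac{3\Xmax^2}{m}
+\Bigl(2\sigma^2+\tfrac83\Xmax^2\Bigr)\frac{6(\beta+4)(\|\bP^*\|_0+\|\bQ^*\|_0)\log n+32}{m}.
\]
\end{corollary}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

For $\bX\in\cX$, write
\[
h_{ij}(\bX)=-2\log\A(p_{X_{ij}},p_{X^*_{ij}}),\qquad
H(\bX)=\sum_{i,j}h_{ij}(\bX),\qquad
\Lambda(\bX)=\frac{p_{\bX_\cS}(\bY_\cS)}{p_{\bX^*_\cS}(\bY_\cS)} .
\]
Then $\cR=\E H(\widehat\bX)/(n_1n_2)$ and $\E\log\Lambda(\bX)=-\gamma\,\D(p_{\bX^*}\|p_\bX)$. By \eqref{eq:AD}, $0\le h_{ij}\le\CD$. Since $T=2+\frac43\CD$, we have $2/T\le1$ and $h_{ij}/T\le3/4$.

\paragraph{Step 1: a moment bound.}
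Fix $\bX\in\cX$. The variable $\Lambda(\bX)^{1/T}$ is a product of independent factors, one for each location. If $(i,j)$ is not sampled, its factor is $1$. If it is sampled, the factor has mean at most $\A(p_{X_{ij}},p_{X^*_{ij}})^{2/T}=e^{-h_{ij}/T}$, by concavity of $t\mapsto t^{2/T}$. Also $e^{-t}\le1-\frac23t$ on $[0,\frac34]$, by convexity and $e^{-3/4}<\frac12$. Hence
\begin{equation}\label{eq:moment}
\E\bigl[\Lambda(\bX)^{1/T}\bigr]
\le\prod_{i,j}\bigl(1-\gamma+\gamma e^{-h_{ij}/T}\bigr)
\le\prod_{i,j}\Bigl(1-\frac{2\gamma h_{ij}}{3T}\Bigr)
\le\exp\Bigl(-\frac{2\gamma H(\bX)}{3T}\Bigr).
\end{equation}

\paragraph{Step 2: summing over candidates.}
Put
\[
V=\sum_{\bX\in\cX}\exp\left(\frac{\frac23\gamma H(\bX)+\log\Lambda(\bX)-\pen(\bX)}{T}\right),
\qquad
Z=\sum_{\bX\in\cX}e^{-\pen(\bX)/T}.
\]
By \eqref{eq:moment}, $\E V\le Z$. The sum $V$ is at least its term at $\widehat\bX$, and $\widehat\bX$ maximizes $\log\Lambda-\pen$. So for every fixed $\bX\in\cX$,
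\[
\tfrac23\gamma H(\widehat\bX)+\log\Lambda(\bX)-\pen(\bX)\le T\log V .
\]
Take expectations, use $\E\log V\le\log\E V\le\log Z$, and multiply by $3/(2m)$:
\begin{equation}\label{eq:oracle}
\cR\le\frac32\left\{\frac{\D(p_{\bX^*}\|p_\bX)}{n_1n_2}+\frac{\pen(\bX)+T\log Z}{m}\right\}.
\end{equation}

\paragraph{Step 3: the size of $Z$.}
Let $u$ range over the nonzero columns that can be formed from the allowed entries of $\bP$, and $v$ over the nonzero rows that can be formed from those of $\bQ$. Summing one entry at a time, and using \eqref{eq:lambda} and $L\le2n^\beta$,
\[
\sum_ue^{-\lP\|u\|_0/T}=(1+Le^{-\lP/T})^{r_1}-1\le(1+2r_1^{-4})^{r_1}-1\le2r_1^{-2}.
\]
The last step is an equality for $r_1=1$; for $r_1\ge2$ it follows from $e^t-1\le2t$ at $t=2r_1^{-3}$. The sum over $v$ is likewise at most $2r_2^{-2}$. Thus the weights $w(u,v)=e^{-(\lP\|u\|_0+\lQ\|v\|_0)/T}$ add up to at most $4/(r_1r_2)^2$, and each is at most $n^{-2}\le1/4$.

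For each $\bX\in\cX$, choose a pair that attains $\pen(\bX)$. Write $\bP\bQ$ as a sum of column--row products and discard those that vanish. This leaves a multiset of pairs $(u,v)$. The multiset determines $\bX$, and the product of its weights is at least $e^{-\pen(\bX)/T}$. Summing over all multisets gives $Z\le\prod_{u,v}(1-w(u,v))^{-1}$, so
\[
\log Z\le\sum_{u,v}\frac{w(u,v)}{1-w(u,v)}\le\frac{16}{3(r_1r_2)^2}.
\]
Together with \eqref{eq:oracle}, this proves \eqref{eq:new}.

\paragraph{Step 4: the constants in \eqref{eq:old}.}
If $4\le m\le25$, then $8\log m\ge m$, so \eqref{eq:old} follows for every pair from $\cR\le\CD$. Suppose that $m\ge26$. Then $n\ge6$, so $\min(\lP,\lQ)\ge T\log6\ge\frac{16}9T$. If $k=\|\bP\|_0+\|\bQ\|_0\ge1$, then
\[
\tfrac32\pen(\bX)+8T\le\Bigl(\tfrac32\max(\lP,\lQ)+\tfrac92\min(\lP,\lQ)\Bigr)k\le3(\lP+\lQ)k,
\]
and \eqref{eq:new} implies \eqref{eq:old}. For the zero pair the penalty vanishes, and $\log m\ge8/3$ gives
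\[
\frac{8T}{(r_1r_2)^2}\le\frac{16}{(r_1r_2)^2}+\frac{32}3\CD\le\frac{16}{(r_1r_2)^2}+4\CD\log m .
\]
Inserting this in \eqref{eq:new} proves both claims about that pair. \qed

\subsection{Proof of Proposition~\ref{prop:zero}}

We construct a noise model in which a rare event drives the estimator away from zero, at a cost that the divergence from zero does not cover.

Let $n_1=n_2=n$ be a large power of two, and let $m=n^2$, so that every entry is observed. Take $r=r_1=r_2=\beta=\Qmax=1$ and $\Xmax=2$, and let all entries of $\bA$ and $\bB$ equal one. The candidates are constant matrices. Their values are $0$ and the numbers $cc'/(n-1)^2$, where $c,c'$ are odd integers of absolute value less than $n$. List the distinct nonzero values as $x_1,\dots,x_M$. Different unordered pairs of odd primes have different products, and by Chebyshev's estimate there are at least a constant times $n/\log n$ primes below $n$. Hence $M\ge m^{0.95}$ for large $n$. Let $\bP^*=1/\sqrt2$ and $\bQ^*=1$, so that the true value $x^*=1/\sqrt2$ is not a candidate value.

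An observation is a string of independent bits numbered $0,\dots,M$, which may be read as an integer. Put $\mu=0.9\log m$, $a=m^{-0.95}$ and $b=m^{-1.15}$. Under $p_x$, the bits have the following means.
\[
\begin{array}{l|ccc}
 & \text{bit }0 & \text{bit }\ell\ge1 & \text{all other bits}\\ \hline
x=x_\ell & 1/m & 1/m & \mu/m\\
x=0 & b/m & \mu/m & \mu/m\\
x\notin\{0,x_1,\dots,x_M\} & a/m & \mu/m & \mu/m
\end{array}
\]
The divergence $\D(\mathrm{Ber}(s)\|\mathrm{Ber}(t))$ is at most $(s-t)^2/(t(1-t))$, and it is at most $s\log(s/t)$ when $s\ge t$. Therefore
\[
\D(p_{x^*}\|p_{x_\ell})\le\frac{1+\mu^2}{m-1},\qquad
\D(p_{x^*}\|p_0)\le\frac{0.2\,a\log m}{m}.
\]
For large $n$ we may take $\CD=(\log m)^2/m$, which is $o(a)$. The right side of \eqref{eq:old} at the zero pair is then at most
\begin{equation}\label{eq:upper}
(0.6+o(1))\,\frac{a\log m}{m}.
\end{equation}
Take equality in \eqref{eq:lambda}. Every nonzero candidate then has penalty $T\log m=2\log m+o(1)$.

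Consider two independent events. The first is that bit $0$ equals one in at least one of the $m$ observations; it has probability $(1-o(1))a$. The second is that some bit $\ell\ge1$ equals zero in all $m$ observations. Each of these $M\ge m^{0.95}$ bits does so independently with probability $(1-\mu/m)^m\sim m^{-0.9}$, so the second event has probability $1-o(1)$. When both occur, the likelihood ratio of the corresponding $x_\ell$ to $0$ is at least
\[
b^{-1}(1-1/m)^{2m}(1-\mu/m)^{-m}\ge\frac{e^\mu}{16b}=\frac{m^{2.05}}{16}.
\]
For large $n$ its logarithm exceeds the penalty, and so $\widehat\bX\ne0$.

For every $\ell\ge1$, the affinity $\A(p_{x_\ell},p_{x^*})$ is at most the affinity $\alpha$ between the two laws of bit $\ell$. The per-entry loss of every nonzero candidate is thus at least
\[
-2\log\alpha\ge2(1-\alpha)\ge\bigl(\sqrt{\mu/m}-\sqrt{1/m}\bigr)^2=(0.9-o(1))\frac{\log m}{m}.
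\]
It follows that $\cR\ge(0.9-o(1))\,a\log m/m$, which exceeds \eqref{eq:upper} for large $n$. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

As in \cite{SCJ}, round each nonzero entry of $\bP^*$ and $\bQ^*$ to the nearest level. Call the results $\bP$ and $\bQ$, and let $\bX=\bA\bP\bQ\bB$. The rounding errors are at most $2/L$ and $2\Qmax/L$, respectively. Since $\bP\bQ-\bP^*\bQ^*=(\bP-\bP^*)\bQ+\bP^*(\bQ-\bQ^*)$,
\[
\|\bX-\bX^*\|_{\max}\le\frac{4rr_1r_2\|\bA\|_{\max}\|\bB\|_{\max}\Qmax}{L}\le\frac{\Xmax}{\sqrt m}\le\frac{\Xmax}2 .
\]
So $\bX\in\cX$, and $\pen(\bX)\le T(\beta+4)(\|\bP^*\|_0+\|\bQ^*\|_0)\log n$. For Gaussian densities,
\[
\D(p_x\|p_y)=\frac{(x-y)^2}{2\sigma^2},\qquad -2\log\A(p_x,p_y)=\frac{(x-y)^2}{4\sigma^2}.
\]
In particular, the stated $\CD$ is valid. Evaluate \eqref{eq:new} at $\bX$, multiply by $4\sigma^2$, and substitute $\sigma^2T=2\sigma^2+\frac83\Xmax^2$. \qed

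\begin{thebibliography}{11}

\bibitem{SCJ}
A.~Soni, T.~Chevalier, and S.~Jain,
``Noisy inductive matrix completion under sparse factor models,''
arXiv:1609.03958, 2016.

\bibitem{JD}
P.~Jain and I.~S. Dhillon,
``Provable inductive matrix completion,''
arXiv:1306.0626, 2013.

\bibitem{XJZ}
M.~Xu, R.~Jin, and Z.-H. Zhou,
``Speedup matrix completion with side information: Application to multi-label learning,''
in \emph{Advances in Neural Information Processing Systems}, 2013, pp. 2301--2309.

\bibitem{SJHG}
A.~Soni, S.~Jain, J.~Haupt, and S.~Gonella,
``Noisy matrix completion under sparse factor models,''
\emph{IEEE Transactions on Information Theory}, vol. 62, no. 6, pp. 3636--3661, 2016.

\bibitem{JGH}
S.~Jain, A.~Gutierrez, and J.~Haupt,
``Noisy tensor completion for tensors with a sparse canonical polyadic factor,''
arXiv:1704.02534, 2017.

\bibitem{ZN}
X.~Zhang and M.~K. Ng,
``Sparse nonnegative tensor factorization and completion with noisy observations,''
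arXiv:2007.10626, 2020.

\bibitem{CBWW}
M.~Chen, M.~Bai, Q.~Wei, and Z.~Wang,
``Group-sparse regularized CP decomposition for incomplete tensors with recovery error bounds,''
arXiv:2611.41103, 2026.

\bibitem{BC}
A.~R. Barron and T.~M. Cover,
``Minimum complexity density estimation,''
\emph{IEEE Transactions on Information Theory}, vol. 37, no. 4, pp. 1034--1054, 1991.

\bibitem{Li}
J.~Q. Li,
\emph{Estimation of Mixture Models},
Ph.D. thesis, Yale University, 1999.

\bibitem{Zhang}
T.~Zhang,
``From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,''
\emph{Annals of Statistics}, vol. 34, no. 5, pp. 2180--2210, 2006.

\bibitem{BK}
W.~D. Brinda and J.~M. Klusowski,
``Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties,''
\emph{IEEE Transactions on Information Theory}, vol. 64, no. 4, pp. 2727--2741, 2018.

\end{thebibliography}

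\end{document}
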